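# Distributed Compression of the Difference of Two Unlabelled Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders each observe the structure (the unlabelled version) of one of two correlated Erdős–Rényi graphs. A decoder wants the structure of the graph of their disagreements, with vanishing error probability. We take edge density $1/2$ and a fixed disagreement probability $p\in(0,1/2)$ with binary entropy $h$. For labelled graphs, the Körner–Marton theorem gives the minimum sum rate of $2h$ bits per vertex pair. The labels carry zero rate, yet we prove that removing them costs a positive rate, though at most a constant factor. The minimum sum rate $R^*$ satisfies $2h+ph(1-h)/25\le R^*\le Ch$ for an absolute constant $C$, and it stays strictly below the Slepian–Wolf rate $1+h$. Binary linear codes applied to uniformly relabelled graphs lose much more: their minimum sum rate lies between $2\sqrt h$ and $2\sqrt{2h}$. The general converse uses the polynomial Freiman–Ruzsa theorem, and the order-optimal code is built from common-neighbour counts.

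## I. Introduction

A network is often recorded twice, by two organizations or at two times, and what matters is how the records differ. For privacy, each record may be stored without vertex names. Only its isomorphism class, called its *structure*, then remains.

For a dense random graph on $n$ vertices, the names account for about $n\log n$ bits out of order $n^2$ [1]. One therefore expects anonymization to leave compression rates unchanged. Nikpey, Sarkar and Saeedi Bidokhti [2] raised this issue for compression with an unlabelled graph as side information. Vippathalla, Badiu and Coon [3] settled it for dense correlated Erdős–Rényi graphs: the optimal rate is the same whichever of the two graphs is anonymized. They also observed that their method extends to distributed compression.

The codes in [3] use random binning, which ignores how the coordinates of a source are indexed. Some distributed codes do depend on the indexing. Körner and Marton [4] showed that two encoders can convey the difference of two correlated binary strings, without conveying the strings, by applying *the same* parity checks. Encoders holding unlabelled graphs have no evident way to do this. This leads to the question: *does anonymization remain free when the decoder wants only the difference of the two graphs?*

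To our knowledge, this question has not been studied. Delgosha and Anantharam [5] treat distributed compression of sparse graphs when both graphs are to be recovered. Mitzenmacher and Morgan [6] reconcile unlabelled graphs when the receiver holds one of them. For our problem, known results give only that the sum rate lies between the Körner–Marton rate and the Slepian–Wolf rate [7].

### A. Summary of Contributions

We consider two graphs of edge density $1/2$ that disagree on each vertex pair independently with a fixed probability $p\in(0,1/2)$. Let $h$ be the binary entropy of $p$. Our main result, Theorem 3, is
$$2h+\frac{p\,h(1-h)}{25}\le R^*\le Ch .$$
So anonymization has a positive cost for every such $p$, whatever code is used, and $R^*$ is determined up to an absolute constant factor.

Linear codes, which are optimal when labels are present, behave differently. Applied to uniformly relabelled graphs, they need a sum rate of order $\sqrt h$ (Theorem 4), so they are suboptimal by an unbounded factor as $p\to0$. They still beat the Slepian–Wolf rate for every $p$ (Theorem 5).

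The converse shows that a nearly optimal encoder is nearly additive, and then applies the polynomial Freiman–Ruzsa theorem [8]. Combining that theorem with a symmetry group is an idea of Abbe, Sandon, Shashkov and Viazovska [9], who used it for Reed–Muller codes. Lemma 2 plays the role of their result on almost invariant subspaces. It also covers subspaces with small overlap, which Theorem 4 needs.

Our codes borrow several ideas:

- Crossing row checks with column checks resembles the private-coin protocols for equality in [10], [11].
- Using correlated data as imperfectly shared randomness is in the spirit of [12].
- High-degree vertices serve as reference points in [13], [14].
- Periodic functions of random projections appear in [15].

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$. Entropies are in bits, $h_2$ is the binary entropy function, and $h=h_2(p)$. Unless stated otherwise, limits are taken as $n\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability.

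### C. Organization

Section II sets up the problem. Section III proves the bounds for unrestricted codes, and Section IV treats linear codes. Section V describes what remains open.

## II. Compression of the Difference Graph

### A. Preliminaries

We view a graph on $[n]$ both as a vector in $\mathbb F_2^N$ and as its adjacency matrix. Adjacency matrices over $\mathbb F_2$ are exactly the matrices of alternating bilinear forms on $\mathbb F_2^n$. A permutation $\pi$ of $[n]$ acts linearly on graphs by relabelling. A random graph $Y$ is *exchangeable* if $\pi(Y)$ has the law of $Y$ for all $\pi$.

The *Ruzsa distance* between random elements of $\mathbb F_2^N$ is
$$d[Y;Y']=H(Y+Y')-\tfrac12H(Y)-\tfrac12H(Y'),$$
computed with $Y$ and $Y'$ independent. It obeys the triangle inequality (see [8]). Since $H(Y+Y')\ge\max\{H(Y),H(Y')\}$, we have
$$|H(Y)-H(Y')|\le 2d[Y;Y'].\tag{1}$$
Let $U_V$ be uniform on a subspace $V$.

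**Theorem 1** ([8, Theorem 1.8]). *For any random elements $Y,Y'$ of $\mathbb F_2^N$, there is a subspace $V$ with $d[Y;U_V]+d[Y';U_V]\le 11\,d[Y;Y']$.*

### B. The Source Model

In a correlated Erdős–Rényi (CER) pair, the two edge indicators of each vertex pair have a joint law $(p_{ij})_{i,j\in\{0,1\}}$, independently across pairs. We use the following alignment result.

**Theorem 2** (special case of [16, Theorem 3]). *Let $(G,G')$ be a CER pair whose law $(p_{ij})$ is fixed and positively correlated, and let $\Pi$ be an independent uniform permutation. Then $\Pi$ can be recovered w.h.p. from $(G,\Pi(G'))$.*

Our source is the symmetric CER pair $(G_a,G_b)$. Here $G_a$ is uniform on $\mathbb F_2^N$, the *difference graph* $Z$ is independent of $G_a$ with i.i.d. Bernoulli$(p)$ entries, and $G_b=G_a+Z$. Note that $Z$ is also independent of $G_b$. The structures of these graphs are $S_a$, $S_b$ and $S_z$.

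A set of $r$ vertices meets $N_r=N-\binom{n-r}2=rn-r(r+1)/2$ vertex pairs. For $q\in(p,1/2)$, let $\mathcal T_q$ be the set of graphs in which, for every $r$, every set of $r$ vertices meets at most $qN_r$ edges. Since $N_r\ge r(n-1)/2$, Hoeffding's inequality gives
$$\mathbb P(Z\notin\mathcal T_q)\le\sum_{r\ge1}n^re^{-(q-p)^2r(n-1)}\to0 .$$
The members of $\mathcal T_q$ show at most $2^{h_2(q)N_r}$ patterns on any $r$ given rows.

Finally, a symmetric matrix $D$ is determined by any set $\Lambda$ of rows forming a basis of its row space, because
$$D=D_{\Lambda,[n]}^{\mathsf T}\,D_{\Lambda,\Lambda}^{-1}\,D_{\Lambda,[n]} .\tag{2}$$

### C. Problem Formulation

A code of rates $(R_a,R_b)$ consists of messages $M_a=\phi_a(S_a)$ and $M_b=\phi_b(S_b)$, of at most $NR_a$ and $NR_b$ bits, and a decoder $\psi$. The rates are *achievable* if some sequence of codes has $\psi(M_a,M_b)=S_z$ w.h.p. The *minimum sum rate* $R^*$ is the infimum of $R_a+R_b$ over achievable rates.

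Randomness independent of the source does not change $R^*$, since it can be fixed at its best value. An encoder may therefore label its structure uniformly at random. The encoders then hold $\Pi_a(G_a)$ and $\Pi_b(G_b)$ for independent uniform permutations $\Pi_a,\Pi_b$. A *linear code* applies fixed $\mathbb F_2$-linear maps to these two copies and uses an arbitrary decoder. We write $R^*_{\rm lin}\ge R^*$ for the minimum sum rate of linear codes.

The triple $(\Pi_a(G_a),\Pi_b(G_b),S_z)$ has the law of $(G_a,\Pi(G_b),S_z)$, with $\Pi$ uniform and independent of the graphs. Thus anonymizing one graph gives the same problem as anonymizing both. We next show that the decoder can be assumed to know $\Pi$.

**Lemma 1.** *Suppose the encoders observe $G_a$ and $\Pi(G_b)$, all parties share independent randomness, and a decoder that is told $\Pi$ recovers $Z$ w.h.p. from messages of rates $R_a,R_b$. Then $R^*\le R_a+R_b$. If the encoders are linear for each value of the shared randomness, then $R^*_{\rm lin}\le R_a+R_b$.*

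*Proof.* Let $E_a,E_b$ be shared random sets that contain each vertex pair independently with probability $\epsilon$. The encoders additionally send the entries of their graphs on $E_a$ and $E_b$, respectively. These messages are linear and have rate at most $2\epsilon$ w.h.p.

The decoder obtains $G_a\cap E_a$ and $\Pi(G_b\cap\Pi^{-1}(E_b))$. The graphs $G_a\cap E_a$ and $G_b\cap\Pi^{-1}(E_b)$ form a CER pair independent of $\Pi$. It is positively correlated, because $p_{11}=\epsilon^2(1-p)/2>(\epsilon/2)^2$. Theorem 2 therefore supplies $\Pi$. Now fix the randomness at a value for which both an error and an overlong message are unlikely, and let $\epsilon\to0$. ∎

## III. Minimum Sum Rate

### A. The Labelled Benchmark

A structure has at most $n!$ labellings. So Fano's inequality gives, for any sequence of codes with vanishing error,
$$H(Z\mid M_a,M_b)=o(N).\tag{3}$$
Since $H(Z\mid M_b)=Nh$, it follows that
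$$\begin{aligned}0\le H(M_a\mid M_b,Z)&=H(M_a\mid M_b)+H(Z\mid M_a,M_b)-Nh\\&\le H(M_a)-Nh+o(N),\end{aligned}\tag{4}$$
and likewise with $a$ and $b$ exchanged. Hence $R_a,R_b\ge h$. With labels, these rates are attained [4], and [3] suggests that $R^*=2h$ as well. We will show that this is false.

### B. Symmetry and Additive Structure

The first lemma says that a random relabelling leaves two spaces of parity checks with little in common.

**Lemma 2.** *For $n\ge4$, subspaces $U,U'\subseteq\mathbb F_2^N$ and a uniform permutation $\Pi$,*
$$\mathbb E\dim\big(U\cap\Pi(U')\big)\le\frac{\dim U\,\dim U'}{N}+2n .$$

*Proof.* We first show that a subspace $V$ invariant under all permutations has dimension or codimension at most $2n$. The four-cycles $1,2,i,j$ with $3\le i<j$ are linearly independent, as each has its own edge $ij$. So the four-cycles span a space of dimension at least $\binom{n-2}2\ge N-2n$. If $V$ is orthogonal to all four-cycles, then $\dim V\le2n$.

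Otherwise, some $g\in V$ has $g_{ik}+g_{il}+g_{jk}+g_{jl}=1$ for distinct $i,j,k,l$. Let $\sigma=(ij)$ and $\tau=(kl)$. Then $g+\sigma(g)+\tau(g)+\sigma\tau(g)$ is the four-cycle with edges $ik,il,jk,jl$. Thus $V$ contains every four-cycle, and $\dim V\ge N-2n$.

Next we use a standard uncrossing argument. For any subspace $V$, put
$$\varphi(V)=\mathbb E\dim\big(V\cap\Pi(U')\big)-\frac{\dim V\dim U'}{N}.$$
For every subspace $W$ we have $(V\cap W)+(V'\cap W)\subseteq(V+V')\cap W$. The dimension formula then gives
$$\varphi(V)+\varphi(V')\le\varphi(V+V')+\varphi(V\cap V').$$
So the sum of two maximizers of $\varphi$ is a maximizer, and there is a unique largest maximizer $V^*$. Since $\varphi$ is invariant under permutations, so is $V^*$.

If $\dim V^*\le2n$, then $\varphi(V^*)\le2n$. If $\dim V^*\ge N-2n$, then $\varphi(V^*)\le\dim U'\,(1-\dim V^*/N)\le2n$. In both cases $\varphi(U)\le2n$. ∎

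Put $\kappa(s)=s(1-s/N)$. This function is 1-Lipschitz on $[0,N]$, and $\kappa(N-s)=\kappa(s)$.

**Lemma 3.** *If $Y$ and $Y'$ are exchangeable random graphs on $n\ge 4$ vertices, then*
$$\kappa(H(Y))+\kappa(H(Y'))\le44\,d[Y;Y']+4n .$$

*Proof.* Take $V$ from Theorem 1. Exchangeability gives $d[Y;U_{\pi(V)}]=d[Y;U_V]$ for every $\pi$. Hence
$$\dim V-\dim(V\cap\pi(V))=d[U_V;U_{\pi(V)}]\le2d[Y;U_V].$$
Averaging over $\pi$ and using Lemma 2 gives $\kappa(\dim V)\le2d[Y;U_V]+2n$. By (1), $\kappa(H(Y))\le4d[Y;U_V]+2n$. Add the same inequality for $Y'$ and apply the bound of Theorem 1. ∎

### C. Two Coding Steps

In this subsection we work in the setting of Lemma 1. The first step selects $Z$ from a list. One encoder compresses the columns of its adjacency matrix and the other compresses the rows, so they need no common labelling.

**Lemma 4.** *Let $0<\alpha\le1/2$ and $\lambda>0$ satisfy $\alpha>2h(1-\alpha)$ and $2\alpha^2>\lambda$. Suppose the decoder holds a list $\mathcal L$ of at most $2^{\lambda N}$ graphs that contains $Z$ w.h.p. Then further linear messages, each of rate $2\alpha-\alpha^2+o(1)$, let it recover $Z$ w.h.p.*

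*Proof.* Let $m=\lfloor\alpha n\rfloor$, and let $K,L'$ be fresh independent uniform $m\times n$ binary matrices. The encoders send $KG_a$ and $L'\,\Pi(G_b)$. The kernel of $G\mapsto KG$ is the space of alternating forms on the quotient of $\mathbb F_2^n$ by the row space of $K$. It has dimension at least $\binom{n-m}2$. So each message takes at most $N_m=(2\alpha-\alpha^2+o(1))N$ bits.

Write $\Pi(G_b)=PG_bP^{\mathsf T}$ with $P$ a permutation matrix, and put $L=L'P$. The matrices $K,L$ are uniform and independent, and they are independent of $(Z,\mathcal L)$. The decoder computes
$$(KG_a)L^{\mathsf T}+K(LG_b)^{\mathsf T}=KZL^{\mathsf T}.$$
Choose $q\in(p,1/2)$ with $\alpha>2h_2(q)(1-\alpha)$. The decoder searches $\mathcal L\cap\mathcal T_q$ for a graph $z$ with $KzL^{\mathsf T}=KZL^{\mathsf T}$.

Condition on $(Z,\mathcal L)$, and let $D=z+Z$ have rank $r\ge1$. The rows of $KD$ are independent and uniform in an $r$-dimensional space. That space has at most $4\cdot2^{s(r-s)}$ subspaces of dimension $s$. Hence $KD$ has rank $s$ with probability at most $4\cdot 2^{s(r-s)-m(r-s)}$. Given this rank, $KDL^{\mathsf T}=0$ with probability $2^{-ms}$. Therefore
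$$\mathbb P(KDL^{\mathsf T}=0)\le4\sum_{s\le\min(m,r)}2^{s(r-s)-mr}\le4(n+1)\cdot\begin{cases}2^{-r(m-r/4)},&r\le2m,\\ 2^{-m^2},&r>2m.\end{cases}$$

The candidates with $r>2m$ contribute at most $4(n+1)2^{\lambda N-m^2}\to0$ to the error probability.

For $r\le2m$, equation (2) shows that at most $n^r2^{h_2(q)r(n-r/2)}$ graphs $z\in\mathcal T_q$ give rank $r$. The quantity
$$m-r/4-h_2(q)(n-r/2)$$
is affine in $r$. Up to $O(1)$, it equals $(\alpha-h_2(q))n$ at $r=0$ and $(\alpha/2-h_2(q)(1-\alpha))n$ at $r=2m$. Both coefficients are positive, so the quantity is at least $cn$ throughout, for some $c>0$ and all large $n$. These candidates contribute at most $4(n+1)\sum_{r\ge1}(n2^{-cn})^r\to0$. ∎

The second step produces a short list. Let $x,y$ be the real matrices with zero diagonal and off-diagonal entries $x_{uv}=2(G_a)_{uv}-1$ and $y_{uv}=2(G_b)_{uv}-1$. Many vertices have high degree in both graphs, and the columns of such a vertex in $x$ and $y$ are nearly equal when $p$ is small. The encoders use these columns as approximately common measurement vectors.

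Let $\Gamma,\Gamma'$ be standard normal variables, jointly Gaussian with correlation $\rho=1-2p$. For $t>0$, put
$$\gamma=\mathbb P(\Gamma\ge t),\qquad\beta=\mathbb P(\Gamma\ge t,\ \Gamma'\ge t),\qquad\delta=2\exp\Big(-\frac{\beta(1-p)}{64ep}\Big).$$

**Lemma 5.** *At any rate above $6\gamma$ per encoder, the decoder can compute a graph $\hat Z$ that w.h.p. differs from $Z$ in at most $2\delta N$ pairs.*

*Proof.* **Encoding.** Let $\theta=(8p(1-p)n)^{-1/2}$. For all $u,j$, the first encoder draws independent random signs $c^a_{uj},s^a_{uj}\in\{\pm1\}$ with respective means
$$\cos\Big(\theta\sum_wx_{uw}x_{wj}\Big),\qquad\sin\Big(\theta\sum_wx_{uw}x_{wj}\Big).$$
It sends the set $J_a=\{j:\sum_wx_{wj}\ge t\sqrt n\}$, and the signs $x_{uj},c^a_{uj},s^a_{uj}$ for all $j\in J_a$ and $u\ne j$. This takes at most $n+3n|J_a|$ bits. The second encoder does the same with its graph. After undoing $\Pi$, the decoder has the corresponding data $J_b,y_{uj},c^b_{uj},s^b_{uj}$.

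**Decoding.** For $u<v$, let $J_{uv}$ be the set of $j\notin\{u,v\}$ for which both $\sum_{w\ne v}x_{wj}$ and $\sum_{w\ne v}y_{wj}$ are at least $t\sqrt n+1$. This set lies in $J_a\cap J_b$, so the decoder can find it. Define
$$D_{uj}=s^a_{uj}c^b_{uj}-c^a_{uj}s^b_{uj},\qquad r_{vj}=\frac{x_{vj}+y_{vj}}2,\qquad W_{uv}=\frac1{\sqrt n}\sum_{j\in J_{uv}}D_{uj}r_{vj}.$$
Set $\hat Z_{uv}=1$ exactly when $|W_{uv}|>\mu/2$, where $\mu=\beta\sqrt{(1-p)/(2ep)}$.

**Conditioning.** Fix $\ell$ vertex-disjoint pairs $(u_i,v_i)$, and let $B$ be the set of their $2\ell$ vertices. We will prove
$$\mathbb P\big(\hat Z_{u_iv_i}\ne Z_{u_iv_i}\text{ for all }i\le\ell\big)\le\delta^\ell+o(1).\tag{5}$$
Implied constants may depend on $p,t,\ell$. Let $\mathcal F$ be generated by all entries of $x,y$ except those joining some $v_i$ to a vertex outside $B$. For $j\notin B$, put
$$\xi_{ij}=\mathbf 1\{j\in J_{u_iv_i}\}\,D_{u_ij}\,r_{v_ij}.$$
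Then $|\xi_{ij}|\le2$ and $W_{u_iv_i}=n^{-1/2}\sum_{j\notin B}\xi_{ij}+o(1)$. Given $\mathcal F$, the vector $(\xi_{ij})_{i\le\ell}$ depends only on $(x_{v_ij},y_{v_ij})_{i\le\ell}$ and on the coins used for the signs with second index $j$. These vectors are therefore conditionally independent across $j$.

For $j\notin B$, define the $\mathcal F$-measurable variables
$$\Gamma_j=\frac1{\sqrt n}\sum_{w\notin B}x_{wj},\qquad\Gamma'_j=\frac1{\sqrt n}\sum_{w\notin B}y_{wj},\qquad\Phi_{ij}=\theta\sum_{w\notin B}(x_{u_iw}x_{wj}-y_{u_iw}y_{wj}).$$
Fix $i$ and two distinct indices $j,j'$. Up to $O(n^{-1/2})$, the six resulting variables form a normalized sum of i.i.d. bounded centred vectors indexed by $w\notin B\cup\{j,j'\}$. Each summand of $\Phi_{ij}/\theta$ has variance $2-2\rho^2=8p(1-p)$. The only nonzero covariances between different coordinates come from $\mathbb E\,x_{wj}y_{wj}=\mathbb E\,x_{wj'}y_{wj'}=\rho$.

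By the central limit theorem, the two triples converge jointly to independent copies of $(\Gamma,\Gamma',\Phi)$, where $\Phi$ is standard normal and independent of $(\Gamma,\Gamma')$. Computing first and second moments now gives
$$\frac1n\sum_{j\notin B}F(\Gamma_j,\Gamma'_j,\Phi_{ij})=\mathbb EF(\Gamma,\Gamma',\Phi)+o_P(1)\tag{6}$$
for every bounded, almost everywhere continuous $F$. In particular, $|J_a|/n$ and $|J_b|/n$ tend to $\gamma$ in probability, which gives the stated rate.

Call $j$ *borderline* if $|\min(\Gamma_j,\Gamma'_j)-t|\le2\ell/\sqrt n$. By (6), the fraction of borderline vertices is $o_P(1)$. Any other $j\notin B$ lies in $J_{u_iv_i}$ exactly when $\min(\Gamma_j,\Gamma'_j)\ge t$.

**Mean and variance.** Let $e_{ij}=\sum_{w\in B}(x_{u_iw}x_{wj}-y_{u_iw}y_{wj})$, which is bounded. Then
$$\mathbb E[D_{u_ij}\mid x,y]=\sin(\Phi_{ij}+\theta e_{ij})=\sin\Phi_{ij}+\theta e_{ij}\cos\Phi_{ij}+O(1/n).\tag{7}$$
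The event $j\in J_{u_iv_i}$ does not involve $(x_{v_ij},y_{v_ij})$. Moreover, $\mathbb E\,r_{v_ij}=0$ and $\mathbb E\,r_{v_ij}x_{v_ij}=\mathbb E\,r_{v_ij}y_{v_ij}=1-p$. When we multiply (7) by $r_{v_ij}$ and average over this pair of entries, only the term $w=v_i$ of $e_{ij}$ and the error term survive:
$$\mathbb E[\xi_{ij}\mid\mathcal F]=\theta(1-p)(x_{u_iv_i}-y_{u_iv_i})\,\mathbb P(j\in J_{u_iv_i}\mid\mathcal F)\cos\Phi_{ij}+O(1/n).$$
Sum over $j$, and use (6) and $\mathbb E\cos\Phi=e^{-1/2}$, to get
$$\mathbb E[W_{u_iv_i}\mid\mathcal F]=\mu\,\frac{x_{u_iv_i}-y_{u_iv_i}}2+o_P(1).\tag{8}$$

If $i\ne i'$, then $D_{u_ij}$ and $D_{u_{i'}j}$ are independent given $(x,y)$. So (7) and $\mathbb E\,r_{v_ij}r_{v_{i'}j}=0$ give $\mathbb E[\xi_{ij}\xi_{i'j}\mid\mathcal F]=O(n^{-1/2})$ whenever $j$ is not borderline. Also $\mathbb E[\xi_{ij}^2\mid\mathcal F]\le4\,\mathbb P(j\in J_{u_iv_i}\mid\mathcal F)$. Thus, for each $\sigma\in\{\pm1\}^\ell$,
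$$\operatorname{Var}\Big(\frac1{\sqrt n}\sum_{j\notin B}\sum_i\sigma_i\xi_{ij}\ \Big|\ \mathcal F\Big)\le4\beta\ell+o_P(1).\tag{9}$$

**Counting errors.** The main term in (8) is $0$ when $Z_{u_iv_i}=0$, and $\pm\mu$ otherwise. If all $\ell$ decisions are wrong, then for some $\sigma$ the sum in (9) exceeds its conditional mean by at least $\ell\mu/2-o_P(1)$. The terms of that sum, indexed by $j$, are conditionally independent and of size $O(n^{-1/2})$. Bernstein's inequality and a union bound over $\sigma$ bound the conditional probability by
$$2^\ell\exp\Big(-\frac{\ell\mu^2}{32\beta}\Big)+o_P(1)=\delta^\ell+o_P(1).$$
Bounded convergence gives (5).

Let $\mathcal E$ be the fraction of pairs decided wrongly. All but an $o(1)$ fraction of the $\ell$-tuples of pairs are vertex-disjoint, and (5) is uniform over these by symmetry. Hence $\mathbb E\,\mathcal E^\ell\le\delta^\ell+o(1)$, and $\mathbb P(\mathcal E>2\delta)\le2^{-\ell}+o(1)$. Since $\ell$ is arbitrary, the lemma follows. ∎

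### D. Main Result

**Theorem 3.** *There is an absolute constant $C$ such that, for the symmetric CER source and every $p\in(0,1/2)$,*
$$2h+\frac{p\,h(1-h)}{25}\le R^*\le Ch .$$

*Proof.* **Converse part.** Take a sequence of codes with vanishing error, and put $\Delta=R_a+R_b-2h$. Write $M_a=f(G_a)$ and $M_b=g(G_b)$, where $f$ and $g$ are invariant under relabelling. Let $X$ be a uniform graph. For a fixed graph $z$, define
$$\omega_a(z)=H\big(f(X+z)\mid g(X)\big),\qquad\omega_b(z)=H\big(g(X+z)\mid f(X)\big).$$
Then $\mathbb E\,\omega_a(Z)=H(M_a\mid M_b,Z)$, and similarly for $\omega_b$. By (4),
$$\mathbb E\,\omega_a(Z)+\mathbb E\,\omega_b(Z)\le\Delta N+o(N).\tag{10}$$

We first pass from shifts by $Z$ to uniform shifts. Let $k=\lceil1/(4p)\rceil$, so that $1/2\le2kp\le1$. Consider couplings of $2k$ Bernoulli$(p)$ bits. If the bits are all equal, their sum is even. If they indicate disjoint events, their sum is odd with probability $2kp$. Some mixture of these two couplings therefore has an odd sum with probability exactly $1/2$.

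Use this mixture independently on every vertex pair, and independently of $X$. We obtain graphs $Z_1,\dots,Z_{2k}$, each distributed as $Z$, whose sum $X'$ is uniform. The inequality $H(A\mid A'')\le H(A\mid A')+H(A'\mid A'')$ and the translation invariance of $X$ give, for fixed $z_1,\dots,z_{2k}$,
$$H\big(f(X+z_1+\dots+z_{2k})\mid f(X)\big)\le\omega_b(z_1)+\omega_a(z_2)+\dots+\omega_b(z_{2k-1})+\omega_a(z_{2k}).$$
Averaging and using (10), we get
$$\eta:=H\big(f(X+X')\mid f(X),X'\big)\le k\Delta N+o(N).\tag{11}$$

Next we show that $f$ is nearly additive. Put $F=f(X)$, $F'=f(X')$ and $F''=f(X+X')$. Exchanging the roles of $X$ and $X'$ shows that $H(F''\mid X,F')=\eta$. Since $X$ and $X'$ are independent given $(F,F')$,
$$I(F'';X\mid F,F')\le I(F'',X';X\mid F,F')=I(F'';X\mid F,X')\le\eta .$$
Hence $H(F''\mid F,F')\le2\eta$, and so
$$H(X+X'\mid F,F')\le2\eta+H(X+X'\mid F'')=2\eta+H(X\mid F).\tag{12}$$

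For each message value $m$, let $Y_m$ be uniform on $f^{-1}(m)$, and put $H_m=H(Y_m)$. Each $Y_m$ is exchangeable, because $f$ is invariant. Draw $m,m'$ independently from the law of $F$. Then (12) says that $\mathbb E\,d[Y_m;Y_{m'}]\le2\eta$. Lemma 3 and (1) give, respectively,
$$\mathbb E\,\kappa(H_m)\le44\eta+2n,\qquad\mathbb E|H_m-\mathbb EH_m|\le\mathbb E|H_m-H_{m'}|\le4\eta .$$
Since $\mathbb EH_m=N-H(M_a)$, we conclude that $\kappa(H(M_a))\le48\eta+2n$.

By (4) and $R_b\ge h$, we have $|H(M_a)-Nh|\le\Delta N+o(N)$. Together with (11), this gives
$$Nh(1-h)=\kappa(Nh)\le(48k+1)\Delta N+o(N).$$
Finally, $48k+1\le24/p+1\le25/p$, so $\Delta\ge ph(1-h)/25$.

**Achievability part.** Sending both graphs gives $R^*\le2$, so it suffices to treat $p$ below an absolute constant. In this paragraph, asymptotic notation refers to $p\to0$. By continuity, we can choose $t>0$ so that
$$\beta=\frac{128e\,p\ln(1/p)}{1-p}=O(h).$$
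Then $\delta=2p^2$. From $p\le\beta\le e^{-t^2/2}$ we get $t\sqrt p\to0$. Write $\Gamma'=\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma''$, with $\Gamma''$ standard normal and independent of $\Gamma$. For small $p$,
$$\beta\ge\gamma\,\mathbb P\Big(\Gamma''\ge t\sqrt{p/(1-p)}\Big)\ge\gamma/3 .$$

Apply Lemma 5, and let $\mathcal L$ be the Hamming ball of radius $4p^2N$ around $\hat Z$. It contains $Z$ w.h.p. Its size is at most $2^{\lambda N}$, where $\lambda=h_2(4p^2)=o(h^2)$. So for small $p$, Lemma 4 applies with $\alpha=2h$. Lemma 1 then gives
$$R^*\le12\gamma+8h\le36\beta+8h=O(h).\qquad∎$$

## IV. Linear Codes

### A. A Square-Root Law

The nonlinearity in Lemma 5 cannot be avoided.

**Theorem 4.** *For the symmetric CER source, every rate pair achievable by linear codes satisfies $R_aR_b\ge h$. If $h<1/2$, then $R^*_{\rm lin}\le2\sqrt{2h}-h$. In particular, for all $p\in(0,1/2)$,*
$$2\sqrt h\le R^*_{\rm lin}\le2\sqrt{2h}.$$

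*Proof.* **Converse part.** Let $V_a,V_b$ be the row spaces of the two linear maps, and condition on $(\Pi_a,\Pi_b)$. The messages amount to the inner products of $G_a$ with $V'_a=\Pi_a^{-1}(V_a)$ and of $G_b$ with $V'_b=\Pi_b^{-1}(V_b)$. Their joint entropy is at most $\dim V_a+\dim V_b$. Given $Z$ as well, it equals $\dim(V'_a+V'_b)$, because $G_a$ is uniform. By (3) and Lemma 2,
$$Nh-o(N)\le I(Z;M_a,M_b\mid\Pi_a,\Pi_b)\le\mathbb E\dim(V'_a\cap V'_b)\le NR_aR_b+2n .$$
Thus $R_aR_b\ge h$, and $R_a+R_b\ge2\sqrt h$.

**Achievability part.** Let $h<1/2$ and $\sqrt{h/2}<\alpha\le1/2$. Then $2h(1-\alpha)<4\alpha^2(1-\alpha)\le\alpha$. Apply Lemmas 4 and 1 with $\mathcal L=\mathcal T_q$, where $q>p$ is chosen so that $h_2(q)<2\alpha^2$. Letting $\alpha\downarrow\sqrt{h/2}$ gives the sum rate $2\sqrt{2h}-h$. If $h\ge1/2$, sending both graphs costs $2\le2\sqrt{2h}$. ∎

### B. Comparison with the Slepian–Wolf Rate

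Since $2\sqrt{2h}-h=1+h-(1-\sqrt{2h})^2$, the preceding code beats the Slepian–Wolf rate when $h<1/2$. A dual construction does so at every noise level.

**Theorem 5.** *For the symmetric CER source and every $p\in(0,1/2)$, we have $R^*\le R^*_{\rm lin}<1+h$.*

*Proof.* Fix $\nu\in(0,1/2)$ with $h_2(\nu)<(1-h)/8$. Let $\alpha>0$ be sufficiently small in terms of $p$ and $\nu$. Then choose $q>p$ with $q-p\le(1-2p)\nu^2/2$ and $h_2(q)<h+\alpha^2/2$. Put
$$m=\lfloor\alpha n\rfloor,\qquad k=\lfloor(1-h_2(q)-\alpha^2/2)N\rfloor-N_{2m}.$$

For a subspace $W\subseteq\mathbb F_2^n$, let $\mathcal C(W)$ be the span of the graphs $wv^{\mathsf T}+vw^{\mathsf T}$ with $w\in W$ and $v\in\mathbb F_2^n$. A change of basis shows that $\dim\mathcal C(W)=N_{\dim W}$.

Let $W_a$ and $W_b$ each be spanned by $m$ uniform vectors, and let $Q$ be spanned by $k$ uniform graphs, all independent. In the setting of Lemma 1, the encoders send the cosets of their graphs modulo $\mathcal C(W_a)+Q$ and $\mathcal C(W_b)$, respectively. W.h.p. these spaces have dimensions $N_m+k$ and $N_m$. Since $2N_m-N_{2m}=m^2$, the sum rate tends to
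$$1+h_2(q)+\alpha^2/2-2\alpha^2<1+h-\alpha^2 .$$

Put $W=W_a+\Pi^{-1}(W_b)$. It is spanned by $2m$ independent uniform vectors and is independent of $(Z,Q)$. The decoder learns $Z$ modulo $\mathcal C(W)+Q$ and searches that coset for a member of $\mathcal T_q$. Let $z\in\mathcal T_q$ be a wrong candidate, and put $D=z+Z$. We exclude three cases.

*Case 1: $D\notin\mathcal C(W)$.* Some nontrivial combination of the generators of $Q$ must lie in $D+\mathcal C(W)$. A union bound over $z$ gives probability at most $2^{h_2(q)N+k+N_{2m}-N}\to0$.

*Case 2: $D\in\mathcal C(W)$ has more than $\nu^2N$ edges.* For a fixed such $D$, Hoeffding's inequality gives $\mathbb P(Z+D\in\mathcal T_q)\le\exp(-(1-2p)^2\nu^4N/2)$. Since $|\mathcal C(W)|\le2^{2\alpha n^2}$, the union bound tends to zero for small $\alpha$.

*Case 3: $D\in\mathcal C(W)$ has at most $\nu^2N$ edges.* Let $r$ be the rank of $D$, so $1\le r\le4m$, and let $V$ be its column space. Let the columns of a matrix $E$ form a basis of $W^\perp$. The columns of $DE$ lie in $V\cap W$, while its transpose $E^{\mathsf T}D$ has rank $r-\dim(V\cap W)$. Hence $\dim(V\cap W)\ge s:=\lceil r/2\rceil$.

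So there are $s$ linearly independent coefficient vectors in $\mathbb F_2^{2m}$ whose combinations of the generators of $W$ lie in $V$. For a fixed $D$, this has probability at most
$$2^{2ms}\,2^{-(n-r)s}\le2^{-(1-6\alpha)nr/2}.\tag{13}$$

Given $Z$, we now count the graphs $D\in Z+\mathcal T_q$ of rank $r\le4m$ with at most $\nu^2N$ edges. Let $\Lambda$ be the set of vertices of degree at most $\nu n$ in $D$. Its complement has at most $\nu n$ elements, so $\Lambda$ can be specified with $h_2(\nu)n$ bits. Choose a basis of rows greedily, scanning the rows in $\Lambda$ first. By (2), it suffices to describe these $r$ rows. They are of three kinds.

1. A row in $\Lambda$ takes at most $h_2(\nu)n$ bits.
2. A row outside $\Lambda$ whose restriction to the columns in $\Lambda$ is spanned by the restrictions of earlier basis rows takes at most $r+\nu n$ bits.
3. Any other row takes at most $h_2(q)n$ bits, because $Z+D\in\mathcal T_q$.

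Rows of the third kind have linearly independent restrictions to $\Lambda$. So their number is at most $\operatorname{rank}D_{[n],\Lambda}=\operatorname{rank}D_{\Lambda,[n]}$, which is the number of rows of the first kind. Thus at most $r/2$ rows are of the third kind. Including the positions and kinds of the rows, the count is at most
$$(3n)^r\,2^{\,rn[h_2(q)/2+2h_2(\nu)+4\alpha]} .$$
For small $\alpha$ we have $2h_2(\nu)+7\alpha<(1-h_2(q))/2$. The product of this count with (13), summed over $r\ge1$, then tends to zero. Lemma 1 completes the proof. ∎

## V. Discussion

For the symmetric CER source, $2h<R^*<1+h$ at every $p\in(0,1/2)$. Anonymization removes part of the Körner–Marton gain, but never all of it.

The loss arises at the encoders. The converse in Theorem 3 uses correct decoding only through (3), so it survives any $o(N)$ bits of advice to the decoder, including the true labellings. By contrast, suppose the first encoder may pass the short message of Lemma 1 to the second. The second encoder then recovers $\Pi$, and the ordinary Körner–Marton code applies. A link of arbitrarily small positive rate between the encoders thus lowers the sum rate by at least $ph(1-h)/25$.

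We have not determined $R^*$ exactly. As $p\to0$, our bounds place the penalty $R^*-2h$ between orders $ph$ and $h$, and the constant $C$ from our proof is in the thousands. Whether $R^*/(2h)$ tends to one is open. Also, the converse in Theorem 4 assumes uniformly random labellings. It does not cover encoders that choose a labelling from the data before applying a linear map, although Theorem 3 does. Other edge densities, weighted graphs and sparse regimes remain to be studied.
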